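\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Circumcenters on Riemannian manifolds]{Riemannian manifolds on which every three points have a circumcenter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which manifolds carry a Riemannian metric for which every three points have a circumcenter, that is, a point equidistant from them. We prove that:
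\begin{enumerate}
\item every closed connected smooth manifold of dimension at least three carries such a metric;
\item no closed orientable surface of positive genus does; and
\item in each dimension $n\geq 2$, every complete simply connected manifold with sectional curvature in $[1/4,1]$ has this property, and the constant $1/4$ cannot be lowered.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction and main results}

A circumcenter of three points of a metric space is a point at the same distance from all three. In the Euclidean plane any three noncollinear points have one, and this is a classical form of the parallel postulate, going back to Farkas Bolyai; see \cite{Be} for a modern discussion. Azagra and Ferrera \cite[Section 2]{AF} took up the subject on Riemannian manifolds. They studied the persistence of a circumcenter under small motions of the three points, gave a sufficient condition for its existence, and observed that some triples on a flat cylinder have none. Their conditions concern one triple at a time, and require it to avoid the cut locus of the candidate center.

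In this paper we ask when the existence problem has an unconditional answer. Let us say that a Riemannian manifold has the {\em circumcenter property} if every three of its points, collinear or not, have a circumcenter. Round spheres have this property. It is easily destroyed by a local change of the metric: one grows a long thin finger and places three points along it. Which manifolds admit a metric with the circumcenter property? Our main result says that from dimension three on there is no obstruction among closed manifolds.

\begin{thm}\label{main}
Every closed connected smooth manifold $M$ of dimension $n\geq 3$ admits a smooth Riemannian metric for which every three points have a circumcenter. The metric can be chosen arbitrarily close to the unit sphere $S^n$ in the Gromov--Hausdorff distance.
\end{thm}

Surfaces behave quite differently.

\begin{thm}\label{surfaces}
For every Riemannian metric on a closed orientable surface of positive genus there are triples of arbitrarily small diameter without a circumcenter.
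\end{thm}

Since a metric sphere in a circle has at most two points, we obtain a classification in the orientable case.

\begin{cor}
A closed connected orientable manifold of positive dimension admits a metric with the circumcenter property if and only if it is $S^2$ or has dimension at least three.
\end{cor}

The round projective plane also has the property. We do not decide the question for the other nonorientable surfaces.

We also determine how much curvature pinching guarantees the property. The threshold turns out to be that of the sphere theorem.

\begin{thm}\label{pinching}
Let $n\geq 2$. Every complete simply connected Riemannian $n$-manifold with sectional curvature $1/4\leq K\leq 1$ has the circumcenter property. For every $\kappa\in(0,1/4)$ there is a metric on $S^n$ with $\kappa\leq K\leq 1$ which does not have it.
\end{thm}

The difficulty in Theorem \ref{main} is that the metric must work at all scales at once: a local modification which repairs some triples may create new bad triples at its own scale. We will place the topology of $M$ in a tiny region near one pole of an almost round sphere. The geodesics leaving that region will be twisted very slowly, so that directions which are unrelated at the start meet along the cut locus, near the opposite pole. Thus the cut locus, which is excluded in \cite{AF}, becomes the main tool. Theorems \ref{surfaces} and \ref{pinching} are proved in Section 2, and Theorem \ref{main} in Sections 3 and 4.

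We know of no earlier treatment of this question, but several works are related to it. Sets equidistant from two points or two sets are studied in \cite{BV,Wi}. In \cite{BDGM} it is shown that very small simplices can have several nearby circumcenters in dimension at least three. Chen and Ge \cite{CGe} have recently proved that Playfair's form of the parallel postulate forces a complete Riemannian plane to be flat. As for methods, the idea of enclosing a fine net of $M$ in a ball and then rebuilding the metric on that ball is Weinstein's \cite{We}, and the idea of permuting a field of geodesics by a diffeomorphism in order to control a cut locus is due to Gluck and Singer \cite{GS}. We do not use their theorems.

Let us begin with the topological tool on which both existence theorems rest.

\begin{notation}
Manifolds are connected and metrics are complete. A {\em segment} is a minimizing geodesic of unit speed, and a {\em ray} is a minimizing geodesic of unit speed defined on $[0,\infty)$. We write $H_1(M)$ for homology with rational coefficients. For $a\neq b$ we put
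$$H(b,a)=\{x: d(x,b)<d(x,a)\},\qquad \widehat H(b,a)=\{x: d(x,b)\leq d(x,a)\}.$$
The first two of the following facts come from the triangle inequality, and the third from the first variation formula.
\begin{enumerate}
\item[(H1)] If $x\in H(b,a)$, then every segment from $b$ to $x$ lies in $H(b,a)$. The same holds for $\widehat H(b,a)$.
\item[(H2)] If a segment from $a$ to $x$ meets $H(b,a)$, then $x\in H(b,a)$.
\item[(H3)] Let $a_j\to a$ and $b_j=\exp_{a_j}(s_jw_j)$, where $s_j\to0^+$ and $w_j\to w$. Let $\gamma_j$ be segments from $a_j$, with lengths bounded away from zero, such that $\gamma_j'(0)\to v$ and $\la v,w\ra>0$. Then $\gamma_j$ meets $H(b_j,a_j)$ for large $j$. This remains true if the metric depends on $j$ and converges smoothly near $a$.
\end{enumerate}
Given three different points $a,b,c$, a {\em bypass of $a$} is a path from $b$ to $c$ in $\widehat H(b,a)\cup\widehat H(c,a)$. By (H1), a bypass exists as soon as these two sets intersect.
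\end{notation}

The next lemma is a variant of the argument of Knaster, Kuratowski and Mazurkiewicz \cite{KKM}.

\begin{lem}\label{loop}
Let $a,b,c\in M$ be different points, each of which has a bypass. They have a circumcenter provided one of the following conditions holds:
\begin{enumerate}
\item[(i)] the loop formed by the three bypasses is zero in $H_1(M)$;
\item[(ii)] the loops contained in one of the six sets $H(b,a),H(a,b),\dots$ span $H_1(M)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose there is no circumcenter. Subtract from each coordinate of $(d(x,a),d(x,b),d(x,c))$ the least of the three, and normalize the sum to be $1$. This defines a continuous map $F$ from $M$ to the boundary of the standard triangle, which is a circle. The points $F(a),F(b),F(c)$ lie in the interiors of the three sides. The image of the bypass of $a$ joins $F(b)$ to $F(c)$ and misses $F(a)$, and similarly for the other two. Hence $F$ has degree $\pm1$ on the loop of bypasses, which excludes (i). On the other hand $F(H(b,a))$ misses $F(a)$, so $F$ has degree zero on every loop in $H(b,a)$. This excludes (ii).
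\end{proof}

\begin{cor}\label{criterion}
Suppose $H_1(M)=0$. Three different points have a circumcenter if and only if, for each of them, there is a point of $M$ from which it is at least as far as the other two.
\end{cor}

\medskip

\section{Circumcenters on pinched manifolds and on surfaces}

We will need a familiar consequence of Toponogov's theorem \cite{CE}.

\begin{lem}\label{top}
Suppose $K\geq\kappa>0$, $b\neq a$ and $d(a,x)\geq\pi/(2\sqrt\kappa)$. If some segments from $a$ to $x$ and from $a$ to $b$ make an angle at most $\pi/2$, then $x\in\widehat H(b,a)$. If moreover $d(a,x)>\pi/(2\sqrt\kappa)$, then $x\in H(b,a)$.
\end{lem}

\begin{proof}
We may assume $\kappa=1$. Hinge comparison gives
$$\cos d(x,b)\geq\cos d(x,a)\cos d(a,b)\geq\cos d(x,a),$$
and the last inequality is strict if $d(x,a)>\pi/2$.
\end{proof}

We will also use the fact that a complete simply connected manifold with $1/4\leq K\leq1$ has injectivity radius at least $\pi$; see \cite{CE,CGr,KS}.

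\begin{proof}[Proof of Theorem \ref{pinching}]
Let $a,b,c$ be different. Choose segments from $a$ to $b$ and to $c$, and a unit vector $v$ at $a$ making an angle at most $\pi/2$ with both. The point $\exp_a(\pi v)$ is at distance $\pi$ from $a$, so it belongs to $\widehat H(b,a)\cap\widehat H(c,a)$ by Lemma \ref{top}. The same works for $b$ and $c$, and Corollary \ref{criterion} proves the first assertion.

Now let $0<\kappa<\kappa+\e<1/4$. Take a smooth nonincreasing function $\theta$ which equals $1$ on $[0,1-\e]$ and $\kappa$ on $[1,\infty)$. The convex function $Q(u)=1-\int_0^u\theta$ vanishes at a point $\rho_0^2$ with $1<\rho_0^2\leq1+\e/\kappa$. In particular $\pi\rho_0<\pi/(2\sqrt\kappa)$. Give each hemisphere of $S^n$ the metric
$$\frac{d\rho^2}{Q(\rho^2)}+\rho^2 g_{S^{n-1}},\qquad 0\leq\rho\leq\rho_0.$$
It is round near the poles. Near the equator we have $\rho=\rho_0\cos(\sqrt\kappa\,t)$, where $t$ is the signed distance to the equator, so the metric is smooth. Its sectional curvatures lie between $\theta(\rho^2)$ and $(1-Q(\rho^2))/\rho^2$, hence in $[\kappa,1]$.

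By convexity $Q(u)<1-u/\rho_0^2$ for $0<u<\rho_0^2$. Thus our metric dominates the round metric of radius $\rho_0$, strictly in the direction of $\rho$ when $0<\rho<\rho_0$, and induces the same metric on the equator. It follows that every segment between points of the equator lies in the equator, and has length at most $\pi\rho_0$.

Let $a$ be on the equator, and let $b,c$ be the points of its meridian with $t=\pm s$. A point $x$ equidistant from $b$ and $c$ lies on the equator: otherwise the segment from $x$ to the one in the opposite hemisphere could be reflected, from its first crossing on, into a broken path of the same length to the other. As $s\to0$, the segments from $b$ to points of the equator approach the equator uniformly. So for small $s$ a segment from $x$ to $b$ stays where $\rho=\rho_0\cos(\sqrt\kappa\,t)$, and its projection to the equator has a length $\ell$ with $d(x,a)\leq\ell<\pi/(2\sqrt\kappa)$. Using $t$ as latitude and the arclength of the projection as longitude, we transplant the segment to the $2$-sphere of curvature $\kappa$. There it joins the ends of the hypotenuse of a right triangle with legs $\ell$ and $s$, so it is longer than $\ell$. Hence $d(x,b)>d(x,a)$, and $a,b,c$ have no circumcenter.
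\end{proof}

\begin{proof}[Proof of Theorem \ref{surfaces}]
Let $\gamma$ be a shortest noncontractible closed curve, of length $2\ell$. It is a simple closed geodesic, and by orientability it divides an annular neighborhood $N$ into two sides. Every segment joining two points of $\gamma$ is contained in $\gamma$. Indeed, together with one of the two arcs of $\gamma$ it forms a noncontractible curve of length at most $2\ell$, which can have no corners.

Fix opposite points $a,x$ of $\gamma$. We claim that on each side of $\gamma$ there are points $b$, arbitrarily near $a$, with $d(x,b)>\ell$. A segment from $x$ to a point near $a$ is close to one of the two halves of $\gamma$. Take a short arc of $\gamma$ centered at $a$ and push it slightly to the given side. Its endpoints are reached along different halves, so by connectedness some point $b$ on it is reached along both. These two segments form a noncontractible loop in $N$, whence $d(x,b)\geq\ell$. If equality held, the loop would be a closed geodesic crossing $\gamma$ transversally at $x$. One of the two segments would then meet $\gamma$ again, and so would lie in $\gamma$. This is absurd, and the claim follows.

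Choose such points $b_j,c_j\to a$ on opposite sides. By (H1),
\begin{equation}\label{gamma}
\gamma\subset H(a,b_j)\cap H(a,c_j).
\end{equation}
By (H3), the directions from $a$ to $b_j$ and to $c_j$ must tend to the two unit normals $\pm w$ of $\gamma$. Suppose that, along a subsequence, $a,b_j,c_j$ have circumcenters $z_j\to z$. If $z\neq a$, then (H2) and (H3) show that a limit of segments from $a$ to $z_j$ makes an acute angle with neither $w$ nor $-w$. So in any case $z\in\gamma$. The segments from $z_j$ to $b_j$ and $c_j$ therefore accumulate on $\gamma$, and lie in $N$ for large $j$. By (H1) they also lie in $\widehat H(b_j,a)\cup\widehat H(c_j,a)$, so they miss $\gamma$ by \eqref{gamma}. We have joined the two sides of $\gamma$ within $N\setminus\gamma$, a contradiction.
\end{proof}

\medskip

\section{Rays on manifolds with a conical end}

From now on $n\geq3$, and $S\subset\R^n$ is the unit sphere, with its round metric $h_*$. Balls in $S$ are taken with respect to $h_*$. In this section we give $M$ minus a point a complete metric with a large supply of rays.

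Let us say that a proper length space with a $1$-Lipschitz function $r\geq0$ is {\em of type $(A,R)$}, where $A\geq 1$ and $1<R\leq\infty$, if $\diam\{r\leq1\}\leq A$ and the region $\{1\leq r\leq R\}$ is a cylinder over $S$, with coordinates $(r,y)$ and a Riemannian metric $dr^2+g_r$ such that $g_r\geq A^{-2}r^2h_*$. When we rescale a space we rescale $r$ too.

\begin{lem}\label{drift}
In a space of type $(A,R)$, let $\gamma$ be a segment or a ray contained in $\{r\leq R\}$, with $r(\gamma(0))\leq A$. Then $r(\gamma(s))\geq s-2A$. For $s_0\geq2A+1$, the curve $y(\gamma(s))$, $s\geq s_0$, has $h_*$-length at most $A\sqrt{6A/(s_0-2A)}$.
\end{lem}

\begin{proof}
Comparison with a path which goes radially to $\{r\leq1\}$ and radially back gives $s\leq2A+r(\gamma(s))$. Hence $\int(1-\dot r)\leq3A$ along $\gamma$. For $s\geq s_0$ we have $r^2|\dot y|^2\leq A^2(1-\dot r^2)\leq2A^2(1-\dot r)$, and $\int_{s\geq s_0}r^{-2}\leq1/(s_0-2A)$. Now apply the Cauchy--Schwarz inequality.
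\end{proof}

A metric $h$ on $S$ will be called {\em wide} if its injectivity radius is at least $\pi$. A {\em model space} is either the cone $C(h)$ over a wide metric, with $r$ the distance to the vertex, or a Riemannian manifold which is the union of a compact {\em core} and the part $r\geq1$ of such a cone. In the second case we put $r=1$ on the core. By Lemma \ref{drift}, every ray $\gamma$ in a model space has an {\em end} $\xi=\lim y(\gamma(s))\in S$, and its Busemann function can be normalized as
$$\beta_\gamma(x)=\lim_{s\to\infty}\big[d(x,\gamma(s))-r(\gamma(s))\big].$$
This function is $1$-Lipschitz. It decreases with unit speed along $\gamma$, and along any limit of segments from a fixed point to $\gamma(s)$, $s\to\infty$. A ray $\gamma$ from $a$ meets $H(b,a)$ if and only if $\beta_\gamma(b)<\beta_\gamma(a)$. In $C(h)$ the law of cosines \cite[Section 3.6]{BBI} gives
\begin{equation}\label{cone}
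\beta_\gamma(r,y)=-r\cos\big(\min\{\pi,d_h(y,\xi)\}\big).
\end{equation}

We write $Y_j\to Y$, for a model space $Y$, if $Y_j$ is of type $(A,R_j)$ with $A$ fixed and $R_j\to\infty$ (possibly $R_j=\infty$), and one of the following holds:
\begin{enumerate}
\item $Y$ has a core, and each region $\{r\leq R\}$ of $Y_j$ coincides with that of $Y$ for large $j$;
\item $Y$ is a cone, the coordinates $(r,y)$ of $Y_j$ eventually cover any compact subset of $(0,\infty)\times S$, the metrics converge smoothly there, and $\limsup_j\diam\{r\leq\e\}\leq A\e$ for every $\e\in(0,1)$.
\end{enumerate}
In both cases distances converge, and segments subconverge to segments or rays. Their initial vectors converge too, unless the limit starts at the vertex.

\begin{defn}
A {\em pair} $P$ is either a couple $(a,b)$ of different points, or a couple $(a,w)$, where $a$ is not the vertex and $w$ is a unit vector at $a$. Its {\em head} is $b$ in the first case and $a$ in the second. Its {\em reverse} is $(b,a)$ or $(a,-w)$, respectively. Pairs converge in the obvious way, with the agreement that $(a_j,b_j)\to(a,w)$ if $a_j,b_j\to a$ and the direction from $a_j$ to $b_j$ tends to $w$.

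A segment or ray from $a$ is {\em favorable} to $(a,b)$ if it meets $H(b,a)$, and to $(a,w)$ if it makes an acute angle with $w$. In a model space, $\Omega(P)$ is the set of those $\xi\in S$ such that every ray from $a$ with end $\xi$ is favorable to $P$.
\end{defn}

\begin{lem}\label{stable}
Let $Y_j\to Y$, $a_j\to a$ and $\xi_j\to\xi$. Let $\gamma_j$ be either rays from $a_j$ with ends $\xi_j$, or segments from $a_j$ whose lengths tend to infinity and whose final points have $y=\xi_j$. Assume $\gamma_j\subset\{r\leq R_j\}$. Then:
\begin{enumerate}
\item[(i)] every limit of the $\gamma_j$ is a ray from $a$ with end $\xi$;
\item[(ii)] if $P_j\to P$ are pairs with first points $a_j$, and $\xi\in\Omega(P)$, then $\gamma_j$ is favorable to $P_j$ for large $j$.
\end{enumerate}
In particular, if the $Y_j$ are rescaled model spaces, $P_j\to P$ and $\xi\in\Omega(P)$, then a fixed neighborhood of $\xi$ lies in $\Omega(P_j)$ for all large $j$.
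\end{lem}

\begin{proof}
Part (i) holds because the estimate of Lemma \ref{drift} is uniform in $j$. In (ii) every limit ray is favorable to $P$, and this passes to $\gamma_j$ by the convergence of distances, by the convergence of angles, or by (H3), according to the kinds of pairs involved. If the last assertion failed, we would find a subsequence of unfavorable rays with ends tending to $\xi$, contrary to (ii).
\end{proof}

Now fix a closed $n$-manifold $M$, and let $m=\dim H_1(M)$. Here is the main result of the section.

\begin{prop}\label{core}
There are a smooth closed ball $D\subset M$, a number $\delta>0$ and a metric on
$$X=(M\setminus\inte D)\cup\big([0,\infty)\times\partial D\big)$$
which makes $X$ a model space with the following properties.
\begin{enumerate}
\item[(i)] $\Omega(P)\neq\emptyset$ for every pair $P$ in $X$.
\item[(ii)] For every pair $P$ in $X$, after reversing it if necessary, $\Omega(P)$ contains balls $B_0,\dots,B_m$ of radius $\delta$ such that the following holds. Whenever $\gamma_i$ and $\gamma_i'$, $1\leq i\leq m$, are rays from the head of $P$ with ends in $B_0$ and $B_i$ respectively, the $m$ loops $\gamma_i\cup\gamma_i'$ span $H_1(M)$.
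\end{enumerate}
\end{prop}

Here $\partial D$ is identified with $S$ by a diffeomorphism of $D$ onto the unit ball, and the loops are formed in $X\cup\{\infty\}$, which is homeomorphic to $M$.

We first choose $D$. Take any metric $g$ on $M$, scaled so that balls of radius at most $10$ are strongly convex, with convex distance from the center. Given a contractible set $D\subset M$, a {\em frame} at $b\in M$ is a family $q_0,\dots,q_m\in D$ with $1/2<d(b,q_i)<2$, such that the loops going from $q_0$ to $q_i$ in $B(b,2)$ and returning in $D$ span $H_1(M)$. When $D$ is a smooth ball, we put $Z=M\setminus\inte D$, denote its length metric by $d_Z$, and set $t=-\dist(\cdot,D)$ on $Z$. An {\em exit direction} at $b\in Z$ is the initial vector of a shortest segment to $D$, or the unit normal pointing into $D$ if $b\in\partial Z$.

\begin{lem}\label{ball}
The ball $D$ can be chosen so that the following statements hold.
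\begin{enumerate}
\item[(a)] If $a\neq b$ are points of $Z$ with $t(b)\leq t(a)$, there is a frame $q_i\in\partial Z$ at $b$ with $d_Z(b,q_i)<\min\{2,d_Z(a,q_i)\}$.
\item[(b)] Let $\nu$ be an exit direction at $b\in Z$, and $w$ a unit vector with $\la w,\nu\ra\leq0$. Then there is a frame $q_i\in\partial Z$ at $b$ with $d_Z(b,q_i)<2$, such that every shortest path in $Z$ from $b$ to $q_i$ begins with a geodesic arc of $M$ whose initial vector $v$ satisfies $\la v,w\ra>0>\la v,\nu\ra$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\eta\in(0,1/4)$ so that, for every $b$ and every unit vector $v_0$ at $b$, the directions from $b$ to the points of $B(\exp_bv_0,\eta)$ make angles less than $\pi/8$ with $v_0$. Take a path which visits all the points of a finite $\eta/2$-net and, at each of them, runs through $m$ loops spanning $H_1(M)$. As $n\geq3$, a small perturbation makes it a smooth embedded arc $\Gamma$. Every ball $B(\exp_bv_0,\eta)$ then contains a frame of $\Gamma$ at $b$.

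Take a chart in which $\Gamma$ is a straight interval. Let $D_j$ be solid ellipsoids in this chart, with major axis $\Gamma$ and with the other axes tending to zero. Put $Z_j=M\setminus\inte D_j$. A point of $Z_j$ near $\Gamma$ can be moved away from $\Gamma$ along a Euclidean normal of $D_j$, and paths can be pushed off $\Gamma$ with an arbitrarily small increase in length. Therefore
\begin{equation}\label{dZ}
d_{Z_j}(x_j,x_j')\to d(x,x')\quad\text{whenever } x_j\to x,\ x_j'\to x'.
\end{equation}

We show that $D_j$ works for large $j$. Otherwise, along a subsequence, either (a) fails for some $a_j,b_j$, or (b) fails for some $b_j,\nu_j,w_j$. In the first case let $w_j$ be the final vector of a segment of $M$ from $a_j$ to $b_j$, and let $\nu_j$ be any exit direction at $b_j$. We may assume that all these data converge, to $a,b,\nu,w$.

We need the following observation about a unit vector $v$ at $b$.
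\begin{enumerate}
\item[$(*)$] If $b\notin\Gamma$ or $\la v,\nu\ra<0$, there is $\rho\in(0,1/4)$ such that, for any unit vectors $v_j\to v$ at $b_j$, the arcs $\exp_{b_j}(sv_j)$, $0\leq s\leq2\rho$, lie in $Z_j$ for large $j$.
\end{enumerate}
This is clear if $b\notin\Gamma$. If $b\in\Gamma$, consider the hyperplane of the chart which is tangent to $D_j$ at the nearest point determined by $\nu_j$. Let $u_j$ be the signed $g$-distance to it, nonpositive on the side of $D_j$. On a fixed neighborhood of $b$ these functions are smooth, have uniformly bounded Hessians, and satisfy
$$u_j\leq\dist(\cdot,D_j),\qquad u_j(b_j)=\dist(b_j,D_j),\qquad\nabla u_j(b_j)=-\nu_j.$$
This gives $(*)$. In case (a) with $a=b\in\Gamma$ it also gives $u_j(a_j)\leq u_j(b_j)$, and hence $\la w,\nu\ra\leq0$.

In that situation, and also in case (b), put $v_0=(w-\nu)/\|w-\nu\|$, which makes angles at most $\pi/4$ with $w$ and $-\nu$. In the remaining situations put $v_0=w$. Take a frame $q_i\in\Gamma\cap B(\exp_bv_0,\eta)$ and points $q_{ij}\in\partial D_j$ tending to $q_i$. For large $j$ they form a frame of $D_j$ at $b_j$, and $d_{Z_j}(b_j,q_{ij})<2$. Fix $i$, and let $v$ be the direction from $b$ to $q_i$. Then $\la v,w\ra>0$, and for the first choice of $v_0$ also $\la v,\nu\ra<0$.

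In case (a) with $a\neq b$ we have $d(b,q_i)<d(a,q_i)$. This is trivial if $d(a,b)\geq4$, and otherwise it follows from the convexity of $d(a,\cdot)$. By \eqref{dZ}, statement (a) holds for large $j$.

In all other cases $(*)$ applies to $v$. Let $\sigma_j$ be any shortest path in $Z_j$ to $q_{ij}$, from $a_j$ in case (a) and from $b_j$ in case (b). By \eqref{dZ}, $x_j=\sigma_j(\rho)$ tends to $\exp_b(\rho v)$, so the segment of $M$ from $b_j$ to $x_j$ lies in $Z_j$. In case (b) this segment must be the initial part of $\sigma_j$, as required. In case (a) the first variation formula gives
$$d_{Z_j}(b_j,x_j)=d(b_j,x_j)<d(a_j,x_j)\leq\rho,$$
whence $d_{Z_j}(b_j,q_{ij})<d_{Z_j}(a_j,q_{ij})$. Either way we have a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Fix $D$ as in Lemma \ref{ball}. Near $\partial Z$ write $g=dt^2+k_t$, with $t>0$ inside $D$. Choose smooth functions $f\geq1$ and $\chi$ on $\R$ such that $f(s)=1$, $\chi(s)=s$ for $s\leq0$, and $f(s)=s$, $\chi(s)=0$ for $s\geq2$. For large $\Lambda$, let $X_\Lambda$ be $X$ with the metric $g$ on $Z$ and the metric
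$$dt^2+f(\Lambda t)^2\,k_{\chi(\Lambda t)/\Lambda}$$
on $[0,\infty)\times\partial Z$. For $t\geq2/\Lambda$ this is the cone over $\Lambda^2k_0$, which is wide. So $X_\Lambda$ is a model space, with $r=\max\{t,1\}$. We write $t^+=\max\{t,0\}$, and $\bar x$ for the projection of $x$ to $Z$ along the $t$-lines. This projection is $(1+o(1))$-Lipschitz as $\Lambda\to\infty$. Where $t>0$, the exit direction is by definition $\partial_t$. Since $t$ is $1$-Lipschitz, the law of cosines shows that, for a ray $\gamma$ with end $\xi$,
\begin{equation}\label{bus}
\beta_\gamma\geq-t\ \text{ on } X_\Lambda,\qquad\beta_\gamma=-t\ \text{ on }[0,\infty)\times\{\xi\}.
\end{equation}

Call a pair $(a,b)$ {\em descending} if $t(b)\leq t(a)$, and a pair $(a,w)$ descending if $\la w,\nu\ra\leq0$ for some exit direction $\nu$. Every pair or its reverse is descending.

\smallskip
\noindent{\bf Step 1. Pairs which are not descending.} From the head of such a pair there issues a ray along which $t$ increases with unit speed. Let $\xi$ be its end, and let $\gamma$ be any ray from $a$ with end $\xi$. By \eqref{bus}, $\beta_\gamma=-t$ at the head. For a pair $(a,b)$ we get $\beta_\gamma(b)=-t(b)<-t(a)\leq\beta_\gamma(a)$. For a pair $(a,w)$, the equality $\beta_\gamma(a)=-t(a)$ forces $t$ to increase with unit speed along $\gamma$. So $\gamma'(0)$ is an exit direction, and makes an acute angle with $w$. In both cases $\xi\in\Omega(P)$.

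It remains to find $\Lambda$ and $\delta$ for which (ii) holds, without reversal, for all descending pairs.

\smallskip
\noindent{\bf Step 2. Limits of rays.} Let $\Lambda_j\to\infty$. Let $\gamma_j$ be a ray of $X_{\Lambda_j}$ from $x_j$ with end $\xi_j$, where $\bar x_j\to z$ and $\xi_j\to q\neq z$. We claim that
\begin{equation}\label{B1}
\beta_{\gamma_j}(x_j)=t^+(x_j)+d_Z(z,q)+o(1),
\end{equation}
and that the projections $\bar\gamma_j$ subconverge, up to parametrization, to a shortest path $\sigma$ from $z$ to $q$ in $Z$.

A geodesic arc in the conical part $t\geq2/\Lambda_j$ develops onto a straight line. So $t$ is convex along it, and its projection has length at most $\pi/\Lambda_j$. Hence for large $j$ the times at which $t(\gamma_j)\leq2/\Lambda_j$ form a nonempty compact interval $I_j$, and the endpoints of $\bar\gamma_j|_{I_j}$ tend to $z$ and $q$. Thus $|I_j|\geq d_Z(z,q)-o(1)$. By the definition of $\beta_{\gamma_j}$ and by \eqref{bus},
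$$t^+(x_j)+|I_j|-4/\Lambda_j\leq\beta_{\gamma_j}(x_j)\leq t^+(x_j)+d_Z(\bar x_j,\xi_j).$$
Both claims follow, and $\bar\gamma_j|_{I_j}$ subconverges to $\sigma$ with its unit speed parametrization.

\smallskip
\noindent{\bf Step 3. Initial directions.} In the situation of Step 2, suppose that $\sigma$ begins with a geodesic arc of $M$ with initial vector $v$. Use a fixed chart around $z$ if $z\notin\partial Z$. If $z\in\partial Z$, use coordinates $(t,y)$, with $y$ in a convex chart of $\partial Z$ and $t$ unbounded above, and assume that the $t$-component $v_t$ is negative. Let $w_j$ be vectors at $x_j$ whose components converge to those of a vector $w$ at $z$, with $w_t\leq0$ if $z\in\partial Z$. We claim that
\begin{equation}\label{B2}
\liminf_j\,\la\gamma_j'(0),w_j\ra\geq\la v,w\ra .
\end{equation}

If $z\notin\partial Z$, then simply $\gamma_j'(0)\to v$. Let $z\in\partial Z$, and follow $\gamma_j$ backwards from points tending to $\sigma(s_0)$, for a small $s_0>0$. While in $Z$, these curves are geodesics of $g$ converging to the reversed initial arc of $\sigma$. So they reach $x_j$ or $\partial Z$ at points tending to $z$, with velocities tending to $-v$. If they have not yet reached $x_j$, they continue into $t>0$. Let $(\mu_t,\mu)$ be the momenta conjugate to $(t,y)$. As long as $(y,\mu)$ stays close to its value at the entrance, Hamilton's equations give
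$$|\dot y|+|\dot\mu|\leq Cf(\Lambda_jt)^{-2},\qquad\dot t=\mu_t\geq(1-|\mu|^2)^{1/2}\geq |v_t|/2.$$
Here $|\mu|$ is measured with $k_{\chi(\Lambda_jt)/\Lambda_j}$, which tends to $k_0$, and $C$ does not depend on $j$. Since $\int_0^\infty f(\Lambda_jt)^{-2}dt=O(1/\Lambda_j)$, these inequalities persist for all time, and $(y,\mu)$ changes by $o(1)$. Restoring the original orientation, we see that at $x_j$ the $y$-momentum of $\gamma_j$ tends to that of $v$, while its $t$-momentum lies between $-1$ and $v_t+o(1)$. As $w_t\leq0$, this proves \eqref{B2}.

\smallskip
\noindent{\bf Step 4. Descending pairs.} Suppose that (ii) fails for a descending pair $P_j$ in $X_{\Lambda_j}$ with $\delta=1/j$, where $\Lambda_j\to\infty$. Let $a_j$ be its first point and $b_j$ its head. We may assume $\bar a_j\to a$ and $\bar b_j\to b$; then $t(b)\leq t(a)$. We will find a frame $q_i\in\partial Z$ at $b$, with $d_Z(b,q_i)<2$, such that the balls $B(q_i,1/j)\subset S$ lie in $\Omega(P_j)$ for large $j$. This will be a contradiction. Indeed, by Step 2 the rays from $b_j$ with ends in these balls project into $B(b,2)$ for large $j$, so the loops in (ii) are homologous to the loops of the frame.

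If $a\neq b$, take the frame of Lemma \ref{ball}(a). For any rays $\gamma_j$ from $a_j$ with ends tending to $q_i$, formulas \eqref{bus} and \eqref{B1} give
$$\beta_{\gamma_j}(a_j)-\beta_{\gamma_j}(b_j)\geq t^+(a_j)-t^+(b_j)+d_Z(a,q_i)-d_Z(b,q_i)-o(1),$$
which is positive for large $j$, as needed.

If $a=b$, use the coordinates of Step 3 at $b$. Let $w_j$ be the positive multiple of $b_j-a_j$, or of the vector of $P_j$, which has norm one when regarded as a vector at $b$. We may assume $w_j\to w$, and that exit directions at $a_j$ converge in coordinates to an exit direction $\nu$ at $b$. Because $P_j$ is descending, we can arrange that $\la w,\nu\ra\leq0$. This is immediate if $b\in\partial Z$ or if $P_j$ is given by a vector. Otherwise it follows from (H2) and (H3), applied to a shortest segment from $a_j$ to $\partial Z$.

Take the frame of Lemma \ref{ball}(b). By Steps 2 and 3, for large $j$ every ray which starts on the coordinate interval from $a_j$ to $b_j$ and has its end in $B(q_i,1/j)$ makes an acute angle with $w_j$. If $P_j$ is given by a vector, we are done. If not, let $\gamma$ be such a ray from $a_j$, and let $x$ be a point of the interval. By Lemma \ref{stable}(i) there is a ray from $x$, with the same end as $\gamma$, along which $\beta_\gamma$ decreases with unit speed. For a nearby point $x'$ of this ray we have $\beta_\gamma\leq\beta_\gamma(x')+d(x',\cdot)$, with equality at $x$. So the upper right derivative of $\beta_\gamma$ at $x$ in the direction $w_j$ is negative. Hence $\beta_\gamma(b_j)<\beta_\gamma(a_j)$, and $\gamma$ is favorable.
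\end{proof}

Let $h_0$ be the wide metric at the end of $X$. We join it to $h_*$ by a smooth path $h_s$, $0\leq s\leq1$, of wide metrics, stationary near both endpoints. For instance, dilate $h_0$ by a large factor, interpolate linearly with the same dilate of $h_*$, and then shrink back to $h_*$.

\begin{cor}\label{uniform}
After decreasing $\delta$, the set $\Omega(P)$ contains a ball of radius $\delta$ for every pair $P$ in $X$ or in one of the cones $C(h_s)$, $0\leq s\leq1$.
\end{cor}

\begin{proof}
First we check from \eqref{cone} that $\Omega(P)\neq\emptyset$ in the cone over a wide metric. For $P=(a,b)$, take $\xi=y(b)$ if $r(b)\geq r(a)$, and take $\xi$ at distance $\pi$ from $y(a)$ otherwise. For $P=(a,w)$, note that a ray from $a$ whose end is at distance less than $\pi$ from $y(a)$ has initial vector $-\nabla\beta_\gamma(a)$. This vector depends only on the end, and takes every unit value except $-\partial_r$.

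Now suppose that $\Omega(P_j)$ contains no ball of radius $1/j$. Along a subsequence, either the $P_j$ lie in a compact part of $X$, or we can rescale so that the largest value of $r$ on $P_j$ is $1$ and the spaces converge to a cone $C(h_s)$. In both cases a further subsequence converges to a pair $P$, and $\Omega(P)\neq\emptyset$. This contradicts Lemma \ref{stable}.
\end{proof}

\medskip

\section{Metrics with circumcenters for all triples}

We are now going to close up $X$ by means of a sphere whose poles are joined by only finitely many segments. Given a finite set $E\subset S$, call $\xi,\xi'\in E$ {\em adjacent} if some nonzero linear functional attains its maximum on $E$ exactly on $\{\xi,\xi'\}$. Each point of $E$ is adjacent to itself.

\begin{lem}\label{mix}
There are a finite set $E\subset S$ and a smooth isotopy $\Phi_s$ of $S$, $1\leq s\leq2$, with $\Phi_2$ the identity, such that:
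\begin{enumerate}
\item[(i)] $E$ contains the vertices $\omega_0,\dots,\omega_n$ of a regular simplex, which are pairwise adjacent and are fixed by every $\Phi_s$;
\item[(ii)] for any two balls $B,B'\subset S$ of radius $\delta$ there are adjacent $\xi,\xi'\in E$ with $\Phi_1(\xi)\in B$ and $\Phi_1(\xi')\in B'$.
\end{enumerate}
\end{lem}

\begin{proof}
The $\omega_i$ are pairwise adjacent in $\{\omega_0,\dots,\omega_n,-\omega_0\}$. For $\omega_0,\omega_i$ use the scalar product with $\omega_0+\omega_i$. For different $i,l\geq1$ use $\omega_i+\omega_l+\frac12\omega_0$. It gives $1-\frac3{2n}$ at $\omega_i$ and $\omega_l$, the smaller values $\pm(\frac12-\frac2n)$ at $\pm\omega_0$, and a negative value at the other vertices. So the $\omega_i$ remain adjacent if $-\omega_0$ is replaced by any finite subset of a small neighborhood $U$ of it.

Choose $N$ couples of points of $S\setminus\{\omega_0,\dots,\omega_n\}$, all $2N$ points being different, so that every product $B\times B'$ contains one of the couples. Take $N$ disjoint closed round caps in $U$, and two points on the boundary of each. Let $E$ consist of these points and the $\omega_i$. The two points on a cap are adjacent, as the scalar product with its center shows. Finally, $S\setminus\{\omega_0,\dots,\omega_n\}$ is connected and has dimension at least two, so a compactly supported isotopy of it takes these couples to the chosen ones.
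\end{proof}

We take the isotopy stationary near $s=1$ and $s=2$. Let us relabel the directions of $X$ and of the cones $C(h_s)$, $0\leq s\leq1$, by means of $\Phi_1^{-1}$. Thus $h_s$ is replaced by $\Phi_1^*h_s$, and the sets $\Omega(P)$ and $B_i$ by their preimages. We keep the old notation. Put $h_s=\Phi_s^*h_*$ for $1\leq s\leq2$, $h_s=h_0$ for $s\leq0$, and $h_s=h_*$ for $s\geq2$. This is a smooth family of wide metrics, and we have:
\begin{enumerate}
\item[(E1)] If $P,P'$ are pairs in the same space, either $X$ or some $C(h_s)$, then there are adjacent points $\xi\in\Omega(P)$ and $\xi'\in\Omega(P')$ of $E$.
\item[(E2)] In Proposition \ref{core}(ii), for each $i$ there are adjacent points $\xi\in B_0$ and $\xi'\in B_i$ of $E$.
\end{enumerate}
Both follow from Corollary \ref{uniform} and Lemma \ref{mix}(ii), except for (E1) in $C(h_s)$ with $s\geq1$. In that case the cone is Euclidean, $\Omega(P)$ is an open hemisphere of $(S,h_s)$, and the $\omega_i$ form a regular simplex for $h_s$. Every open hemisphere contains one of them, and Lemma \ref{mix}(i) applies.

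Next use polar coordinates $(r,y)\in[0,\pi]\times S$ on $S^n$, with poles $p$ at $r=0$ and $p^*$ at $r=\pi$, and set
$$g_*=\big(1+\psi_1(r)\psi_2(y)\big)\,(dr^2+\sin^2r\,h_*).$$
Here $\psi_2\geq0$ is smooth and vanishes exactly on $E$, and $\psi_1\geq0$ is smooth, not identically zero, and supported in $(1,2)$. The poles are at distance $\pi$, and the segments joining them are exactly the meridians $y=\xi$ with $\xi\in E$. Taking $\psi_1$ small, we make $g_*$ as close to the round metric as we like. In particular we assume that its curvature is at least $3/4$ and its injectivity radius is greater than $2$. Since $2>\pi/\sqrt3$, the strict form of Lemma \ref{top} applies at distance $2$.

Let $\e_j=e^{-4j}$ and $s_j(r)=3+j^{-1}\log r$. Fix a smooth function $\lambda:\R\to[0,1]$ with $\lambda(s)=0$ for $s\leq0$ and $\lambda(s)=1$ for $s\geq2$. On $[\e_j,e^{-j}]\times S$ consider the metric
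$$dr^2+\big[r+\lambda(s_j(r))(\sin r-r)\big]^2h_{s_j(r)}.$$
At one end it joins smoothly with the core of $X$ scaled by $\e_j$, and at the other with the region $r\geq e^{-j}$ of $(S^n,g_*)$. We denote the resulting closed Riemannian manifold by $M_j$, and put $r=\e_j$ on its core. Since $\Phi_1$ is isotopic to the identity, $M_j$ is diffeomorphic to $M$. The complement of the core is an open ball, so the loops in the core span $H_1(M_j)$.

The function $r$ is $1$-Lipschitz, and there is a constant $A$ such that
\begin{equation}\label{diam}
\diam\{r\leq\rho\}\leq A\rho\qquad(\e_j\leq\rho\leq1).
\end{equation}
Let us regard the points of $M_j$ as points of $S^n$ through their polar coordinates, sending the core to $p$. By \eqref{diam} the distance of $M_j$ converges uniformly to that of $g_*$.

We will also look at small scales $\rho_j\to0$, with $\rho_j\geq\e_j$. If $\rho_j/\e_j$ is bounded we replace $\rho_j$ by $\e_j$, and then $\rho_j^{-1}M_j\to X$. If $\rho_j/\e_j\to\infty$ then, along a subsequence, $s_j(\rho_j)$ tends to some $s$ and $\rho_j^{-1}M_j\to C(h_s)$. In both cases $R_j=1/\rho_j$. The following lemma produces bypasses for points near $p$.

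\begin{lem}\label{bridge}
Let $\rho_j^{-1}M_j\to Y$ as above. Suppose that $(a_j,b_j)\to P$ and $(a_j,c_j)\to P'$ in $Y$, where $b_j=c_j$ is allowed. Let $\xi\in\Omega(P)$ and $\xi'\in\Omega(P')$ be adjacent points of $E$, and let $\tau_j\to0^+$ satisfy $\rho_j/\tau_j\to0$. Then for large $j$
$$x_j=(\pi-\tau_j,\xi)\in H(b_j,a_j),\qquad x_j'=(\pi-\tau_j,\xi')\in H(c_j,a_j),$$
and these points are joined by a path in $\{r=\pi-\tau_j\}$ which lies in $H(b_j,a_j)\cup H(c_j,a_j)$. Moreover, all limits in $Y$ of segments from $b_j$ to $x_j$, and from $c_j$ to $x_j'$, are rays with ends $\xi$ and $\xi'$ respectively.
\end{lem}

\begin{proof}
Let $y_j\to y$ in $S$, and let $\gamma_j$ be a segment to $(\pi-\tau_j,y_j)$ from a point where $r=O(\rho_j)$. A subsequence converges in $S^n$ to a segment from $p$ to $p^*$, that is, to the meridian of some $\zeta\in E$. We claim that $\zeta$ maximizes $\la y,\cdot\ra$ on $E$.

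The length of $\gamma_j$ up to its last point with $r=\pi-1$ is at least $\pi-1-O(\rho_j)$. The rest lies in a round cap, and has length $1-\tau_j\la y,\zeta\ra+o(\tau_j)$. On the other hand, for any $\zeta'\in E$ we can reach the meridian of $\zeta'$ at a cost $O(\rho_j)$ by \eqref{diam}, follow it to $r=\pi-1$, and continue along a round segment. This gives a path of length at most $\pi-\tau_j\la y,\zeta'\ra+o(\tau_j)$. Hence $\la y,\zeta\ra\geq\la y,\zeta'\ra$, as claimed.

Lemma \ref{stable} applies to $\gamma_j$, stopped at its first point with $r=1$ and then rescaled; the limiting direction is $\zeta$. When $y=\xi$ we necessarily have $\zeta=\xi$, and likewise for $\xi'$. Together with (H2), this proves all the assertions about $x_j$ and $x_j'$.

Let $y_0\in\R^n$ define a functional witnessing the adjacency of $\xi$ and $\xi'$. For every $y$ on the broken line from $\xi$ through $y_0$ to $\xi'$, the maximizers of $\la y,\cdot\ra$ on $E$ belong to $\{\xi,\xi'\}$. In particular the line misses $0$; let $L\subset S$ be its radial projection. Given any points $y_j\in L$, apply the preceding discussion to segments from $a_j$. Along a subsequence $\zeta=\xi$ or $\zeta=\xi'$, and then $(\pi-\tau_j,y_j)$ eventually lies in $H(b_j,a_j)$ or in $H(c_j,a_j)$. Therefore the whole path $\{\pi-\tau_j\}\times L$ lies in the union of these sets for large $j$.
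\end{proof}

\begin{center}
{\bf Proof of Theorem \ref{main}}
\end{center}

It is enough to show that $M_j$ has the circumcenter property for all large $j$. Suppose that for infinitely many $j$ there are points $a_j,b_j,c_j\in M_j$ without a circumcenter. They are necessarily different, and we label them so that $r(a_j)\leq r(b_j)\leq r(c_j)$. We pass to subsequences freely. In particular, we assume that the points converge in $S^n$ and that $r(b_j)/r(c_j)$ converges. In each of three cases we will contradict Lemma \ref{loop}.

\smallskip
\noindent{\bf Case 1.} $r(b_j)$ does not tend to zero. Then only $a_j$ can tend to $p$. Let $z_j$ be any of the three points, with limit $z$. Working in $(S^n,g_*)$, choose segments from $z_j$ to the other two, and a unit vector $v_j$ orthogonal to both; this is possible since $n\geq3$. We may assume $v_j\to v$. The injectivity radius exceeds $2$, so after a change of sign $\exp_z(sv)\neq p$ for $0<s\leq2$. Put $x_j=\exp_{z_j}(2v_j)$ and $x=\exp_z(2v)$.

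Let $z_j'\to z'$ be either of the other two points. We claim that in $M_j$, for large $j$, there is a path from $z_j'$ to $x_j$ within $H(z_j',z_j)$, which avoids the core if $z'\neq p$.

If $z'=z$, then $z\neq p$. The segments from $z_j$ and $z_j'$ to $x_j$, in either metric, converge to the unique segment from $z$ to $x$, which misses $p$. So they are the same in $M_j$ as in $(S^n,g_*)$, and the claim follows from Lemma \ref{top} and (H1). If $z'\neq z$, Lemma \ref{top} gives $x\in H(z',z)$ in $(S^n,g_*)$. Hence $x_j\in H(z_j',z_j)$ in $M_j$, and (H1) provides a path. When $z'\neq p$ we use instead a fixed path from $z'$ to $x$ in the connected open set $H(z',z)\setminus\{p\}$, with its endpoints slightly adjusted. The claim is proved.

Thus all three points have bypasses. If $a_j$ does not tend to $p$, these lie in the complement of the core, and Lemma \ref{loop}(i) applies. If $a_j\to p$, then the core lies in $H(a_j,b_j)$, and Lemma \ref{loop}(ii) applies.

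\smallskip
\noindent{\bf Case 2.} $r(b_j)\to0$ and $r(b_j)/r(c_j)\to0$. By \eqref{diam}, for large $j$ the path connected set $\{r\leq r(b_j)\}$ lies in $H(a_j,c_j)$. It contains $a_j$, $b_j$ and the core. So $c_j$ has a bypass, and condition (ii) of Lemma \ref{loop} holds.

To deal with the other two points we show that, for some $\alpha>0$ and all large $j$,
\begin{equation}\label{near}
d(c_j,p^*)\leq\pi-\alpha\,r(c_j).
\end{equation}
If $c_j\to c\neq p$, the meridian of some $\omega_i$ makes an angle at most $\pi/2$ with a segment from $p$ to $c$. By Lemma \ref{top} the point $(2,\omega_i)$ is at distance less than $2$ from $c$, and \eqref{near} follows. If $c_j\to p$, the limit at scale $r(c_j)$ is a cone. Let $o$ be its vertex and $c$ the limit of $c_j$. By (E1) there is $\xi\in E\cap\Omega(o,c)$, so $d(c,(R,\xi))<R$ for some $R$. Going from $c_j$ to $(R\,r(c_j),\xi)$ and then along the meridian, we get \eqref{near} again.

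Put $\tau_j=\sqrt{r(b_j)r(c_j)}$. The points $a_j,b_j$ are at distance at least $\pi-r(b_j)$ from $p^*$. So by \eqref{near} the sphere $\{r=\pi-\tau_j\}$ lies in $H(c_j,a_j)\cap H(c_j,b_j)$ for large $j$. Now apply (E1) and Lemma \ref{bridge} at scale $r(b_j)$, with $P=P'$, to the pairs $(a_j,b_j)$ and to their reverses. We find that this sphere meets both $H(b_j,a_j)$ and $H(a_j,b_j)$. Hence $a_j$ and $b_j$ have bypasses too.

\smallskip
\noindent{\bf Case 3.} $r(c_j)\to0$ and $r(b_j)/r(c_j)$ has a positive limit. Let $Y$ be the limit at scale $r(c_j)$. At most one of the three points tends to a vertex, so all six ordered pairs converge to pairs in $Y$. Take $\tau_j=\sqrt{r(c_j)}$. By (E1), Lemma \ref{bridge} and (H1), each of the three points has a bypass made of two segments and a path near $p^*$.

{\bf Case 3.1.} $Y=X$. Let $P$ be the limit of $(a_j,b_j)$. Interchanging the names of these two points if necessary, we may assume that Proposition \ref{core}(ii) holds for $P$. By (E2), Lemma \ref{bridge} with $P'=P$, and (H1), we obtain $m$ loops in $H(b_j,a_j)$. The $i$th loop consists of a path near $p^*$ and two segments from $b_j$, which converge in $X$ to rays from the head of $P$ with ends in $B_0$ and $B_i$. After a bounded time, measured in $X$, both the segments and the rays stay outside the core. Since the complement of the core is a ball, for large $j$ the loop is homotopic to the one formed by the two rays. So our loops span $H_1(M_j)$, and Lemma \ref{loop}(ii) applies.

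{\bf Case 3.2.} $Y$ is a cone, with vertex $o$. The core converges to $o$. If it lies in one of the six sets $H(\cdot,\cdot)$ for infinitely many $j$, then Lemma \ref{loop}(ii) applies. So assume it does not. Then the three limit points are equidistant from $o$, and all have $r=1$. Moreover, $w\perp\partial_r$ for every limit pair of the form $(a,w)$. Indeed, the initial vectors of segments to the core tend to $-\partial_r$, and (H2) and (H3) apply both to the pair and to its reverse.

Let $P$ be one of the six limit pairs, and let $\gamma$ be a ray from its head with end in $\Omega(P)$. Then $\gamma$ does not pass through $o$. If it did, and $P=(a,w)$, it would be orthogonal to $w$. If it did, and $P=(a,b)$, we would have
$$\beta_\gamma(b)=\beta_\gamma(o)+1=1\geq\beta_\gamma(a).$$
Both are impossible for an end in $\Omega(P)$, the second because by \eqref{cone} $\beta_\gamma$ depends only on the end. By Lemma \ref{bridge} the six segments in our bypasses converge to such rays, so they avoid the core for large $j$. The loop of bypasses is therefore contractible, and Lemma \ref{loop}(i) applies. \qed

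\medskip

Let us close with an example. In a Riemannian product of a manifold with a circle, three different points of one circle fiber never have a circumcenter, since its projection would be a circumcenter in the circle. In particular, no product of circles has the circumcenter property. On the two-dimensional torus no change of metric can repair this, by Theorem \ref{surfaces}. On every torus of higher dimension some change does, by Theorem \ref{main}.

\end{document}
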